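# Global and linear convergence of the direct extension of ADMM with a penalty matrix for almost all multi-block convex models with bounded domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the direct extension of the alternating direction method of multipliers (ADMM) for minimizing a sum of $m$ closed proper convex functions with bounded domains subject to $l$ linear equations. Our theorems hold for almost every linear cost and right-hand side that admit a KKT point, with no strong convexity, smoothness or rank condition on any block. We show that all but at most $l$ blocks are automatically sub-strongly monotone, and that there is a penalty matrix for which the method, with unit step-length, converges linearly from every starting point. For $l\le 2$ every sufficiently small scalar penalty works, whereas for $l=3$ all scalar penalties can fail on an open set of data. The suitable matrices depend on the solution, but an explicit rule that updates the penalty matrix from the iterates alone gives linear convergence after finitely many restarts. For any scalar penalty, a sufficiently small constant step-length also gives linear convergence. All thresholds and rates depend on the instance.

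**Keywords:** alternating direction method of multipliers; separable convex optimization; sub-strong monotonicity; generic data; penalty matrix; linear convergence

## 1 Introduction

The direct extension of ADMM is often applied to problems in which no block is strongly convex. Its convergence theory, however, asks for curvature in all blocks but two, or for special structure. This paper examines how much of that is needed once a null set of data is set aside.

We consider the model

$$\min\ \sum_{i=1}^m\big(\theta_i(x_i)-\langle c_i,x_i\rangle\big)\qquad\text{s.t.}\quad \sum_{i=1}^mA_ix_i=b,\tag{1}$$

where $m\ge2$, $A_i\in\mathbb R^{l\times n_i}$, and each $\theta_i:\mathbb R^{n_i}\to(-\infty,+\infty]$ is closed, proper and convex. We write $x=(x_1,\dots,x_m)\in\mathbb R^n$, $\theta(x)=\sum_i\theta_i(x_i)$ and $A=(A_1,\dots,A_m)$, and we call $(c,b)$ the *data*. For a positive definite *penalty matrix* $H$, the augmented Lagrangian is

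$$\mathcal L_H(x,\lambda)=\theta(x)-\langle c,x\rangle-\langle\lambda,Ax-b\rangle+\tfrac12\|Ax-b\|_H^2 .\tag{2}$$

The direct extension of ADMM with step-length $\alpha>0$ reads

$$x_i^{k+1}\in\arg\min_{x_i}\mathcal L_H\big(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k\big),\quad i=1,\dots,m,\tag{3a}$$

$$\lambda^{k+1}=\lambda^k-\alpha H\big(Ax^{k+1}-b\big).\tag{3b}$$

The usual choice is $\alpha=1$ and $H=\beta I$. A general $H$ gives this usual scheme for the equivalent constraint $H^{1/2}Ax=H^{1/2}b$.

For $m=2$ the method is the classical ADMM [1, 2]. Chen *et al.* [3] showed that it can diverge for $m=3$, and Xu and Wang [4] showed that it can fail even when $A_3=I$. One response is to alter the iteration, by a correction step [5], a random order [6] or a different splitting [7]. Hong and Luo [8] keep (3a)-(3b) but take $\alpha$ small. They obtain linear convergence for structured objectives, such as polyhedral or group-norm terms plus smooth composite terms, on compact polyhedra.

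Another response is to keep $\alpha=1$ and assume curvature. For suitably small $\beta$, convergence is known when all functions are strongly convex [9], when one of three is [10, 11], and when $m-2$ of $m$ are [12]. The linear rates in [12, 13] use further strong convexity, smoothness and rank conditions. Sun, Wang and Deng [14] observed that, for $m=3$, strong convexity can be weakened to a condition at a single KKT point, which they called sub-strong monotonicity. Their linear rate needs a second such block, with a Lipschitz gradient and an invertible matrix.

We show that the condition of [14], unlike strong convexity, largely comes for free. Fix any matrices $A_i$ and any $\theta_i$ with bounded domains. For almost all data that admit a KKT point, the following hold.

1. All but at most $l$ blocks are sub-strongly monotone. The flat directions of the other blocks form subspaces whose images under the $A_i$ are linearly independent (Theorem 3.1).
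2. There is a matrix $H$ for which (3a)-(3b) with $\alpha=1$ converges linearly from every starting point. If $l\le2$, then $H=\beta I$ works for all small $\beta$, whatever the number of blocks (Theorem 3.2).
3. The matrix need not be known. With $\alpha=1$, an explicit rule for updating $H$ gives linear convergence after finitely many restarts (Theorem 3.3).
4. For every $H=\beta I$, all sufficiently small constant step-lengths give linear convergence (Theorem 3.4).

To our knowledge, items 2 and 3 are the first linear convergence results for the direct extension with unit step-length that impose no curvature, smoothness or structural condition, beyond bounded domains, on any block.

Several ingredients are borrowed. Genericity comes from Mignot's theorem [15]. Item 1 is a second-order analogue of the Shapley-Folkman phenomenon [16], and related generic properties of semi-algebraic problems appear in [17]. The use of Lipschitz behavior of the solution mapping to obtain linear rates goes back to [18]. Orthogonality of the full ranges of two blocks is a sufficient condition in [3], and penalty matrices for two blocks are studied in [19, 20]. Our update rule is an online gradient step [21], as used to learn matrices in [22, 23] and scalar ADMM penalties in [24]. Its normalization is in the spirit of adaptive control [25].

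Section 2 collects preliminaries and Section 3 proves the four theorems. Section 4 shows that the scalar-penalty statement in item 2 extends neither to $l=3$ nor to all data.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_H^2=\langle x,Hx\rangle$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. A sequence $w^k$ *converges linearly* to $w^*$ if $\|w^k-w^*\|=O(\sigma^k)$ for some $\sigma\in(0,1)$.

The following assumption is in force throughout.

**Assumption 2.1** Each $\operatorname{dom}\theta_i$ is bounded.

The subproblems (3a) then have solutions, and any of them may be chosen. A pair $(x^*,\lambda^*)$ is a KKT point of (1) if

$$c_i+A_i^T\lambda^*\in\partial\theta_i(x_i^*)\quad(i=1,\dots,m),\qquad Ax^*=b.\tag{4}$$

Following [14], block $i$ is *sub-strongly monotone* at this point if, for some $\mu>0$,

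$$\langle y_i-c_i-A_i^T\lambda^*,\,x_i-x_i^*\rangle\ge\mu\|x_i-x_i^*\|^2\quad\text{for all }x_i\text{ and }y_i\in\partial\theta_i(x_i).\tag{5}$$

Let $S(c,b)$ be the set of KKT points. The mapping $S$ is maximal monotone, being the inverse of $(x,\lambda)\mapsto(\partial\theta(x)-A^T\lambda,\ Ax)$.

**Definition 2.1** The data $\xi=(c,b)$ are *regular* if $\xi\in\operatorname{int}\operatorname{dom}S$, the set $S(\xi)$ is a singleton $\{w^*\}$, and there is a matrix $J$ such that

$$\sup_{w\in S(\xi+d)}\|w-w^*-Jd\|=o(\|d\|)\quad\text{as }d\to0.\tag{6}$$

Mignot's theorem [15] (see also [26]) states that a maximal monotone mapping on a Euclidean space is differentiable in this sense at almost every interior point of its domain. The non-interior points of the domain lie on the boundary of a convex set, which is null. Hence **Lebesgue-almost all data that admit a KKT point are regular.** If $A(\operatorname{dom}\theta)$ has nonempty interior, a KKT point exists for every $c$ and every $b$ in that interior, so almost every feasible instance is regular.

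We also use a standard fact [27]. If a quadratic form $f$ is negative definite on a subspace $Z$, there are $K,\delta>0$ such that

$$f(v)\le K\operatorname{dist}(v,Z)^2-2\delta\|v\|^2\quad\text{for all }v.\tag{7}$$

## 3 Convergence

In this section the data are regular and $(x^*,\lambda^*)$ is the KKT point. In the lemmas and proofs we move this point to the origin and replace $\theta_i$ by

$$\theta_i(x_i^*+\cdot)-\theta_i(x_i^*)-\langle c_i+A_i^T\lambda^*,\cdot\rangle .$$

This only translates the iterates and the graph of $S$. Thus $c=0$, $b=0$, $S(0)=\{0\}$ and $\theta_i\ge0=\theta_i(0)$. In particular,

$$\langle y,x\rangle\ge\theta(x)\ge0\quad\text{whenever }y\in\partial\theta(x).\tag{8}$$

The letter $C$ denotes positive constants that may change from line to line and do not depend on $k$.

### 3.1 Sub-strong monotonicity for almost all data

Call $h$ a *flat direction* of $\theta_i$ if there are $t_j\downarrow0$ and $y^j\in\partial\theta_i(p^j)$ with $p^j/t_j\to h$ and $y^j/t_j\to0$. Let $N_i$ be the set of these directions, and define $N$ in the same way for $\theta$.

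**Lemma 3.1** *Each $N_i$ is a linear subspace, $N=N_1\times\dots\times N_m$, and $A$ is injective on $N$.*

*Proof* We claim that

$$N=\{h:\ J(0,Ah)=(h,0)\}.\tag{9}$$

Let $h\in N$, with sequences as in the definition. Then $(p^j,0)\in S(y^j,Ap^j)$. Dividing by $t_j$ and using (6) gives $(h,0)=J(0,Ah)$.

Conversely, suppose this equation holds. For small $t>0$ choose $(p^t,\lambda^t)\in S(0,tAh)$. By (6), $p^t/t\to h$ and $\lambda^t/t\to0$. Since $A^T\lambda^t\in\partial\theta(p^t)$, we obtain $h\in N$.

By (9), $N$ is a subspace on which $A$ is injective. Separability gives $N\subset\prod_iN_i$. Since $0\in\partial\theta_j(0)$ for every $j$, the set $N$ contains $(0,\dots,h_i,\dots,0)$ for each $h_i\in N_i$. As $N$ is closed under addition, $N=\prod_iN_i$, and each factor is a subspace. □

**Lemma 3.2** *For every $\eta>0$ there is $C_\eta>0$ such that*

$$\operatorname{dist}(x,N)^2\le C_\eta\,\theta(x)+\eta\|x\|^2\quad\text{for all }x\in\operatorname{dom}\theta.\tag{10}$$

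*Moreover,*

$$\|x\|^2\le C\big(\theta(x)+\|Ax\|^2\big)\quad\text{for all }x\in\operatorname{dom}\theta.\tag{11}$$

*Proof* If (10) fails, there are $x^j\in\operatorname{dom}\theta$ with $\operatorname{dist}(x^j,N)^2>j\theta(x^j)+\eta\|x^j\|^2$. Then $x^j\neq0$ and $\theta(x^j)\le\|x^j\|^2/j$. Along a subsequence, $x^j/\|x^j\|\to h\notin N$.

Put $z^j=j^{-1/2}x^j$ and $t_j=\|z^j\|$. Assumption 2.1 gives $t_j\to0$, and convexity gives

$$\theta(z^j)\le j^{-1/2}\theta(x^j)\le j^{-1/2}t_j^2 .$$

Let $p^j$ minimize $\theta+\frac12\|\cdot-z^j\|^2$, and set $y^j=z^j-p^j\in\partial\theta(p^j)$. Then $\frac12\|y^j\|^2\le\theta(z^j)=o(t_j^2)$. Hence $y^j/t_j\to0$ and $p^j/t_j\to h$, so $h\in N$. This contradiction proves (10).

Since $A$ is injective on $N$, we have $\|x\|^2\le C(\operatorname{dist}(x,N)^2+\|Ax\|^2)$. Combining this with (10) for small $\eta$ gives (11). □

**Lemma 3.3** *There is $C$ such that, whenever $y=A^T\lambda+g\in\partial\theta(x)$,*

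$$\frac{\|\lambda\|^2}{1+\|\lambda\|}\le C\big(\langle y,x\rangle+\|g\|^2\big).\tag{12}$$

*Proof* By regularity there are $s_0,\kappa>0$ such that, for $\|q\|\le s_0$, the set $S(0,q)$ contains a point of norm at most $\kappa\|q\|$. We may assume $s_0\le1/(4\kappa)$ and $\lambda\ne0$.

Put $s=s_0\|\lambda\|/(1+\|\lambda\|)$ and take such a point $(x',\lambda')$ for $q=s\lambda/\|\lambda\|$. By (8), $\theta(x')\le\langle\lambda',q\rangle\le\kappa s^2$. The subgradient inequality at $x$ yields

$$\langle y,x\rangle\ge\langle y,x'\rangle-\theta(x')\ge s\|\lambda\|-\kappa s\|g\|-\kappa s^2\ge s\|\lambda\|-2\kappa s^2-\tfrac\kappa4\|g\|^2 .$$

Since $2\kappa s^2\le s\|\lambda\|/2$, inequality (12) follows. □

**Theorem 3.1** *Suppose Assumption 2.1 holds and the data are regular. Then the subspaces $A_1N_1,\dots,A_mN_m$ are linearly independent and $\sum_i\dim N_i\le l$. Block $i$ is sub-strongly monotone at the KKT point if and only if $N_i=\{0\}$. In particular, at least $m-l$ blocks are sub-strongly monotone.*

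*Proof* The first assertion follows from Lemma 3.1. Condition (5) implies $\|y_i\|\ge\mu\|x_i\|$ on the graph of $\partial\theta_i$, so $N_i=\{0\}$. Conversely, let $N_i=\{0\}$. Applying (10) with $\eta=\frac12$ to vectors supported on block $i$ gives $\|x_i\|^2\le2C_{1/2}\theta_i(x_i)$, and (8) then gives (5). □

**Remark 3.1** Take a box-constrained linear program with one variable per block. No block is strongly convex, and $N_i\ne\{0\}$ exactly for the variables strictly between their bounds. Theorem 3.1 thus extends the independence of basic columns to arbitrary convex blocks.

### 3.2 Global linear convergence with a fixed penalty

For a symmetric matrix $H$ define

$$\Gamma_H(x,z)=\sum_{i<j}\langle A_ix_i,HA_jz_j\rangle,\qquad F_H(x,x')=2\Gamma_H(x',x'-x)-\langle Ax',HAx'\rangle .$$

Both expressions are linear in $H$.

**Lemma 3.4** *Consider one step of (3a)-(3b) with $\alpha=1$, and put*

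$$g_i^k=A_i^TH\sum_{j>i}A_j(x_j^{k+1}-x_j^k),\qquad G_k=\langle A^T\lambda^{k+1}+g^k,\,x^{k+1}\rangle .$$

*Then $A^T\lambda^{k+1}+g^k\in\partial\theta(x^{k+1})$, $G_k\ge\theta(x^{k+1})$, and*

$$\|\lambda^{k+1}\|_{H^{-1}}^2=\|\lambda^k\|_{H^{-1}}^2-2G_k+F_H(x^k,x^{k+1}),\tag{13}$$

$$\frac{\|\lambda^{k+1}\|^2}{1+\|\lambda^{k+1}\|}\le C\big(G_k+\|x^k\|^2+\|x^{k+1}\|^2\big).\tag{14}$$

*Here $C$ depends on $H$ only through an upper bound for $\|H\|$.*

*Proof* The inclusion is the optimality condition of (3a), rewritten with (3b). Then (8) gives $G_k\ge\theta(x^{k+1})$ and (12) gives (14). With $r=Ax^{k+1}$ we have

$$G_k=\langle\lambda^{k+1},r\rangle+\Gamma_H(x^{k+1},x^{k+1}-x^k).$$

Expanding $\|\lambda^k\|^2_{H^{-1}}=\|\lambda^{k+1}+Hr\|^2_{H^{-1}}$ gives (13). □

Call $H\succ0$ *admissible* if there is $Q\succ0$ such that the quadratic form

$$f(x,x')=F_H(x,x')+\|x'\|_Q^2-\|x\|_Q^2\tag{15}$$

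is negative definite on $N\times N$.

**Lemma 3.5** *The admissible matrices form a nonempty open convex cone. If at most two of the $N_i$ are nonzero, every $H\succ0$ is admissible.*

*Proof* The form (15) is linear in $(H,Q)$, so the set is an open convex cone.

By Theorem 3.1, bases of the subspaces $A_iN_i$ can be joined and completed to a basis of $\mathbb R^l$. Let $B$ have these vectors as columns, and put $H=(BB^T)^{-1}$. Then $B^THB=I$, so $\Gamma_H$ vanishes on $N\times N$. With $Q=\delta I$ we have there

$$f(x,x')=-\|Ax'\|_H^2+\delta\|x'\|^2-\delta\|x\|^2 .$$

This is negative definite for small $\delta>0$, because $A$ is injective on $N$.

Now suppose $N_i=\{0\}$ for $i\notin\{p,q\}$, where $p<q$, and let $H\succ0$ be arbitrary. Write $u_i=A_ix_i$ and $u_i'=A_ix_i'$. On $N\times N$,

$$F_H(x,x')=-\|u_p'+u_q\|_H^2+\|u_q\|_H^2-\|u_q'\|_H^2 .$$

For $\delta\in(0,1)$ choose $Q\succ0$ with $\|x\|_Q^2=\delta\|u_p\|_H^2+(1-\delta)\|u_q\|_H^2$ on $N$. Then

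$$f=-\|u_p'+u_q\|_H^2+\delta\big(\|u_p'\|_H^2+\|u_q\|_H^2\big)-\delta\big(\|u_p\|_H^2+\|u_q'\|_H^2\big).$$

Since $A_pN_p$ and $A_qN_q$ are independent, $\|u_p'+u_q\|_H^2$ dominates a positive multiple of $\|u_p'\|_H^2+\|u_q\|_H^2$. Hence $f$ is negative definite on $N\times N$ for small $\delta$. □

The next lemma passes from the flat directions to the whole domain.

**Lemma 3.6** *Let $\bar H$ be admissible. There is $\beta_0>0$ with the following property. For each $H=\beta\bar H$ with $0<\beta\le\beta_0$, there are $a\in(0,1]$, $C>0$ and a function $W$ such that, for all $x,x'\in\operatorname{dom}\theta$,*

$$a\|x\|^2\le W(x)\le C\|x\|^2+\theta(x),\tag{16}$$

$$F_H(x,x')+W(x')-W(x)\le\theta(x')-a\big(\|x\|^2+\|x'\|^2\big).\tag{17}$$

*Proof* Let $f$ be the form (15) for $\bar H$. Apply (7) with $Z=N\times N$, and then (10) with $\eta=\delta/K$. This gives

$$f(x,x')\le KC_\eta\big(\theta(x)+\theta(x')\big)-\delta\big(\|x\|^2+\|x'\|^2\big).$$

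Take $\beta_0=1/(2KC_\eta)$ and $W(x)=\beta\|x\|_Q^2+\frac12\theta(x)$. The left side of (17) equals $\beta f(x,x')+\frac12\theta(x')-\frac12\theta(x)$. Both claims therefore hold with $a=\min\{1,\beta\delta,\beta\lambda_{\min}(Q)\}$. □

**Theorem 3.2** *Suppose Assumption 2.1 holds and the data are regular. Then admissible matrices exist. For each admissible $\bar H$ there is $\beta_0>0$ such that (3a)-(3b) with $\alpha=1$ and $H=\beta\bar H$, $0<\beta\le\beta_0$, converges linearly to the KKT point from every starting point. If $l\le2$, one may take $\bar H=I$.*

*Proof* The first and last assertions follow from Lemma 3.5 and Theorem 3.1.

Take $\beta_0$ and $W$ from Lemma 3.6. For $k\ge1$ we have $x^k\in\operatorname{dom}\theta$, and we set $V_k=\|\lambda^k\|_{H^{-1}}^2+W(x^k)$. By (13), (17) and $G_k\ge\theta(x^{k+1})$,

$$V_{k+1}\le V_k-G_k-a\big(\|x^k\|^2+\|x^{k+1}\|^2\big).$$

Thus $\{\lambda^k\}$ is bounded, and (14) and (16) give

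$$V_{k+1}\le C\big(G_k+\|x^k\|^2+\|x^{k+1}\|^2\big)\le C(V_k-V_{k+1}).$$

So $V_k$ decreases geometrically. By (16), the iterates converge linearly. □

### 3.3 Global linear convergence with a self-adaptive penalty

Admissibility depends on the unknown subspaces $N_i$. However, the term $F_H$ in (13) is linear in $H$, and (17) holds at all pairs of points, including iterates generated with a different penalty. We can therefore treat $F_H$ as a loss and take gradient steps in $H$. A running average $z^k$ stands in for the unknown $x^*$.

We state the rule in the original coordinates. Fix $\beta>0$, $x^0\in\operatorname{dom}\theta$ and $\lambda^0\in\mathbb R^l$. For $\varepsilon\in(0,1)$, let $\Pi_\varepsilon$ be the Frobenius projection onto $\{H:\varepsilon\beta I\preceq H\preceq\beta I\}$, which is computed by clipping eigenvalues.

A *run with parameter $\varepsilon$* starts from $(x^0,\lambda^0)$ with $H_0=\beta I$, $z^0=x^0$ and $M_0=1$. Iteration $k$ performs (3a)-(3b) with $\alpha=1$ and $H=H_k$. Then, with

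$$r=Ax^{k+1}-b,\quad d=x^{k+1}-z^k,\quad e=x^{k+1}-x^k,\quad \rho_k=\|r\|^2+\|d\|^2+\|e\|^2,$$

it sets

$$E_k=\sum_{i<j}\big(A_id_ie_j^TA_j^T+A_je_jd_i^TA_i^T\big)-rr^T,\tag{18a}$$

$$M_{k+1}=\max\big\{M_k/(1+\varepsilon^3),\ \rho_k\big\},\tag{18b}$$

$$H_{k+1}=\Pi_\varepsilon\big(H_k-\varepsilon^3E_k/M_{k+1}\big),\qquad z^{k+1}=z^k+\varepsilon d.\tag{18c}$$

The *self-adaptive scheme* begins with $\varepsilon=\frac12$. Whenever $\sum_{j\le k}\rho_j/M_{j+1}>\varepsilon^{-4}$, it halves $\varepsilon$ and starts a new run. It uses no constant of the problem.

**Lemma 3.7** *There is $C$ such that, for all sufficiently small $\varepsilon$, an uninterrupted run satisfies*

$$\sum_{k=0}^\infty\rho_k/M_{k+1}\le C\varepsilon^{-3}.$$

*Proof* We return to the normalized coordinates. In this proof constants are independent of both $k$ and $\varepsilon$, and $\varepsilon$ is taken sufficiently small.

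Since $\|E_k\|_F\le C\rho_k\le CM_{k+1}$ and $H_k\succeq\varepsilon\beta I$, we have

$$\|H_{k+1}-H_k\|_F\le C\varepsilon^3\frac{\rho_k}{M_{k+1}}\le C\varepsilon^3,\qquad\|H_{k+1}^{-1}-H_k^{-1}\|\le C\varepsilon.\tag{19}$$

Put

$$U_k=\|\lambda^k\|^2_{H_k^{-1}},\qquad R_k=G_k+\|x^k\|^2+\|x^{k+1}\|^2+\|z^k\|^2,$$

and note that $\rho_k\le CR_k$.

*Step 1: a bound on the multipliers.* The $x^k$ and $H_k$ are bounded uniformly in $k$ and $\varepsilon$. Since $t^2/(1+t)\ge t-1$, relations (13) and (14) give $a_1,C_1>0$ with

$$\|\lambda^{k+1}\|^2_{H_k^{-1}}\le U_k-2a_1\|\lambda^{k+1}\|+C_1.\tag{20}$$

We show by induction that $U_k\le(C_1/a_1)^2/(\varepsilon\beta)$. This holds for $k=0$ because $U_0$ does not depend on $\varepsilon$. If it holds for $k$, then (20) gives $\|\lambda^{k+1}\|\le C\varepsilon^{-1/2}$. By (19) and (20),

$$U_{k+1}\le\|\lambda^{k+1}\|^2_{H_k^{-1}}+C\varepsilon^{1/2}\|\lambda^{k+1}\|\le U_k-a_1\|\lambda^{k+1}\|+C_1 .$$

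If $\|\lambda^{k+1}\|\ge C_1/a_1$, then $U_{k+1}\le U_k$. Otherwise the claimed bound follows from $H_{k+1}\succeq\varepsilon\beta I$. This completes the induction, and (14) now yields

$$\|\lambda^{k+1}\|^2\le C\varepsilon^{-1/2}R_k\quad\text{for all }k.\tag{21}$$

*Step 2: comparison with a fixed matrix.* By Lemmas 3.5 and 3.6, we can fix $H_*$ with $0\prec H_*\preceq\beta I$, together with $W$ and $a$ satisfying (16)-(17). None of them depends on $\varepsilon$, and $H_*\succeq\varepsilon\beta I$ for small $\varepsilon$. Put $D_k=H_k-H_*$. By (18a) and linearity in $H$,

$$F_{H_k}(x^k,x^{k+1})=F_{H_*}(x^k,x^{k+1})+\langle E_k,D_k\rangle+2\Gamma_{D_k}(z^k,x^{k+1}-x^k).\tag{22}$$

Define

$$V_k=U_k+W(x^k)+\frac a{2\varepsilon}\|z^k\|^2-2\Gamma_{D_k}(z^k,x^k).$$

The last term is at most $C\|z^k\|\|x^k\|$ in absolute value, so $V_k\ge0$ by (16). Moreover, (16) and (21) give

$$V_{k+1}\le C\varepsilon^{-3/2}R_k.\tag{23}$$

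Combining (13), (17) and (22), we obtain

$$V_{k+1}-V_k\le-G_k-a\big(\|x^k\|^2+\|x^{k+1}\|^2\big)+\langle E_k,D_k\rangle+T_1+T_2+T_3,$$

where

$$\begin{aligned}
T_1&=U_{k+1}-\|\lambda^{k+1}\|^2_{H_k^{-1}}\le C\varepsilon^{1/2}R_k,\\
T_2&=\frac a{2\varepsilon}\big(\|z^{k+1}\|^2-\|z^k\|^2\big)\le\frac a2\big(\|x^{k+1}\|^2-\|z^k\|^2\big),\\
T_3&=2\Gamma_{D_k}(z^k,x^{k+1})-2\Gamma_{D_{k+1}}(z^{k+1},x^{k+1})\le C\varepsilon R_k .
\end{aligned}$$

The first bound uses (19) and (21), the second uses convexity of $\|\cdot\|^2$, and the third uses (18c) and (19). Since $a\le1$, it follows that

$$V_{k+1}\le V_k-\Big(\frac a2-C\varepsilon^{1/2}\Big)R_k+\langle E_k,D_k\rangle .$$

Adding $\varepsilon^3$ times (23) gives

$$(1+\varepsilon^3)V_{k+1}\le V_k-\frac a4R_k+\langle E_k,D_k\rangle.\tag{24}$$

*Step 3: the update of $H_k$ cancels the last term.* The projection $\Pi_\varepsilon$ is nonexpansive and fixes $H_*$. Also $\|E_k\|_F^2\le C\rho_kM_{k+1}\le CR_kM_{k+1}$. Hence

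$$\frac{\|D_{k+1}\|_F^2-\|D_k\|_F^2}{2\varepsilon^3}\le\frac{-\langle E_k,D_k\rangle+C\varepsilon^3R_k}{M_{k+1}}.\tag{25}$$

Set

$$\Phi_k=\frac{(1+\varepsilon^3)V_k}{M_k}+\frac{\|D_k\|_F^2}{2\varepsilon^3}\ge0 .$$

By (18b) and $V_k\ge0$, we have $V_k/M_{k+1}\le(1+\varepsilon^3)V_k/M_k$. Dividing (24) by $M_{k+1}$ and adding (25) therefore gives

$$\Phi_{k+1}\le\Phi_k-\frac a5\,\frac{R_k}{M_{k+1}} .$$

Summing over $k$ proves the lemma, since $\Phi_0\le C\varepsilon^{-3}$ and $\rho_k\le CR_k$. □

**Theorem 3.3** *Suppose Assumption 2.1 holds and the data are regular. For every $\beta>0$, $x^0\in\operatorname{dom}\theta$ and $\lambda^0\in\mathbb R^l$, the self-adaptive scheme restarts only finitely often. In its last run, $(x^k,\lambda^k)$ converges linearly to the KKT point and $H_k$ converges to a positive definite matrix.*

*Proof* By Lemma 3.7, a run with sufficiently small $\varepsilon$ is never interrupted. So there is a last run, and in it $\sum_k\rho_k/M_{k+1}\le\varepsilon^{-4}$.

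Consequently $\rho_k<M_{k+1}$ for all large $k$, and (18b) then gives $M_{k+1}=M_k/(1+\varepsilon^3)$. Thus $\rho_k$ tends to zero geometrically. By Lemma 3.4,

$$(x^{k+1},\lambda^{k+1})\in S(g^k,Ax^{k+1}),\qquad\|g^k\|^2+\|Ax^{k+1}\|^2\le C\rho_k .$$

Linear convergence follows from (6). Finally, the first inequality in (19) holds for every $\varepsilon$ and shows that $\sum_k\|H_{k+1}-H_k\|_F<\infty$. The limit of $H_k$ is at least $\varepsilon\beta I$. □

### 3.4 Global linear convergence with a small step-length

Lemmas 3.2 and 3.3 also replace the structural hypotheses of Hong and Luo [8]. As in their work, a small step-length lets the primal descent outweigh the dual ascent.

**Theorem 3.4** *Suppose Assumption 2.1 holds and the data are regular. For every $\beta>0$ there is $\alpha_0>0$ such that (3a)-(3b) with $H=\beta I$ and $0<\alpha\le\alpha_0$ converges linearly to the KKT point from every starting point.*

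*Proof* Rescaling $A$ and $\lambda$, we may take $\beta=1$. Let

$$P(x,\lambda)=\mathcal L_I(x,\lambda)+\|\lambda\|^2=\theta(x)+\tfrac12\|\lambda\|^2+\tfrac12\|\lambda-Ax\|^2,\qquad P_k=P(x^k,\lambda^k).$$

Fix $k\ge1$ and put $r=Ax^{k+1}$, $\hat\lambda=\lambda^k-r$ and $\Delta=\sum_i\|A_i(x_i^{k+1}-x_i^k)\|^2$. With $g^k$ as in Lemma 3.4, we have $y=A^T\hat\lambda+g^k\in\partial\theta(x^{k+1})$ and $\|g^k\|^2\le C\Delta$. Write $G=\langle y,x^{k+1}\rangle$.

Exact minimization in (3a) gives $P(x^{k+1},\lambda^k)\le P_k-\Delta/2$. The step (3b) changes $P$ by $-2\alpha\langle\hat\lambda,r\rangle-\alpha(1-\alpha)\|r\|^2$. Hence

$$P_{k+1}\le P_k-\tfrac12\Delta-\alpha(1-\alpha)\|r\|^2-2\alpha G+2\alpha\langle g^k,x^{k+1}\rangle .$$

By (8) and (11), $2\langle g^k,x^{k+1}\rangle\le\frac14(G+\|r\|^2)+C_2\Delta$, where $C_2$ does not depend on $\alpha$ or on the starting point. For $\alpha\le\alpha_0=\min\{\frac12,\frac1{4C_2}\}$ we obtain

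$$P_{k+1}\le P_k-\frac\alpha4\big(\Delta+\|r\|^2+G\big).$$

In particular $\|\hat\lambda\|^2\le2P_k\le2P_1$. Then (8) and (12) give $P_{k+1}\le C(\Delta+\|r\|^2+G)$, so $P_k$ decreases geometrically. By (11), $\|x^k\|^2+\|\lambda^k\|^2\le CP_k$, which completes the proof. □

## 4 Examples

The two examples below show that the last assertion of Theorem 3.2 is sharp. Both rest on a linear stability analysis of the kind used in [3].

Let each $\theta_i$ be the indicator function of $[-1,1]$ and each $A_i$ a unit vector. Write $A^TA=L+U$, with $L$ lower triangular and $U$ strictly upper triangular. Take $\alpha=1$, $H=\beta I$, and a KKT point with $x^*\in(-1,1)^m$. Near this point the errors obey

$$Lx^{k+1}+Ux^k=A^T\lambda^k/\beta,\qquad\lambda^{k+1}=\lambda^k-\beta Ax^{k+1}.$$

Suppose that $|\zeta|=1$, $\zeta\ne1$, and

$$(tL+U)v=0\quad\text{for some }v\neq0,\qquad t=\frac{\zeta^2}{2\zeta-1},\tag{26}$$

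where $v$ is chosen real if $\zeta=-1$. Substitution shows that the real part of $\zeta^k\big(v,\ \beta\zeta Av/(1-\zeta)\big)$ solves the recursion. For small $v$ the bounds stay inactive. So (26) yields a nonconvergent ADMM sequence for every $\beta>0$.

**Example 4.1** (*For $l=3$, every scalar penalty can fail on an open set of data.*) The function $\big(1+\frac43s(1-s)\big)^3-1-4s$ is positive at $s=0.1$ and negative at $s=0.5$. Let $s$ be a zero between these values, and put

$$\gamma=\big(1+\tfrac43s(1-s)\big)^{-1}\in(0,1).$$

Choose $A\in\mathbb R^{3\times3}$ with unit columns whose pairwise inner products equal $\gamma$. Then $A$ is invertible and

$$\det(tL+U)=t\big(t^2-(3\gamma^2-\gamma^3)t+\gamma^3\big).$$

If $|\zeta|=1$ and $\operatorname{Re}\zeta=1-s$, the number $t$ in (26) satisfies

$$|t|^2=\frac1{1+4s}=\gamma^3,\qquad2\operatorname{Re}t=\gamma^3\big(2+4s(1-s)\big)=3\gamma^2-\gamma^3 .$$

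So the determinant vanishes and (26) holds.

Hence, for every $c$, every $b\in A\big((-1,1)^3\big)$ and every $\beta>0$, the scheme with $\alpha=1$ and $H=\beta I$ has a nonconvergent sequence. All these data are regular, because $S$ is affine near them. The matrix $(AA^T)^{-1}$ is admissible, so its small multiples restore linear convergence, as does the self-adaptive scheme.

**Example 4.2** (*For $l=2$, "almost all" cannot be replaced by "all".*) Let $m=5$, $c=0$, $b=0$ and $A_i=(\cos i\psi,\sin i\psi)^T$ with $0<\psi<\pi/5$. Apart from $1$, the eigenvalues of $-L^{-1}U=I-L^{-1}A^TA$ are those of

$$I-AL^{-1}A^T=(I-A_5A_5^T)\cdots(I-A_1A_1^T).$$

This matrix has rank one and trace $\cos^4\psi\cos4\psi$. The trace equals $1$ at $\psi=0$ and $-\cos^5(\pi/5)<-\frac13$ at $\psi=\pi/5$, so it equals $-\frac13$ for some intermediate $\psi$. For this $\psi$, (26) holds with $\zeta=-1$, and there is an orbit of period two for every scalar penalty.

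By Theorem 3.2, after almost any small perturbation of $(c,b)$, the same scheme converges linearly from every starting point for all sufficiently small $\beta$.

**Remark 4.1** Our theorems do not contain those of [9-14], which allow unbounded domains and exclude no null set. A prescribed instance, for example one with $b=0$ by construction, may fail to be regular. We also give no bounds on the thresholds, the rates or the number of restarts that are uniform in the data.

## References

1. Gabay, D, Mercier, B: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. **2**, 17-40 (1976)
2. Glowinski, R, Marrocco, A: Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. RAIRO Anal. Numér. **9**, 41-76 (1975)
3. Chen, C, He, B, Ye, Y, Yuan, X: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. **155**, 57-79 (2016)
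4. Xu, K, Wang, X: AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396 (2026)
5. He, B, Tao, M, Yuan, X: Alternating direction method with Gaussian back substitution for separable convex programming. SIAM J. Optim. **22**, 313-340 (2012)
6. Sun, R, Luo, ZQ, Ye, Y: On the efficiency of random permutation for ADMM and coordinate descent. Math. Oper. Res. **45**, 233-271 (2020)
7. Campoy, R, Lindstrom, SB, López-Pastor, C: A unified family of multiblock ADMM schemes by means of graph splitting. arXiv:2610.36278 (2026)
8. Hong, M, Luo, ZQ: On the linear convergence of the alternating direction method of multipliers. Math. Program. **162**, 165-199 (2017)
9. Han, D, Yuan, X: A note on the alternating direction method of multipliers. J. Optim. Theory Appl. **155**, 227-238 (2012)
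10. Cai, X, Han, D, Yuan, X: On the convergence of the direct extension of ADMM for three-block separable convex minimization models with one strongly convex function. Comput. Optim. Appl. **66**, 39-73 (2017)
11. Li, M, Sun, D, Toh, KC: A convergent 3-block semi-proximal ADMM for convex minimization problems with one strongly convex block. Asia-Pac. J. Oper. Res. **32**, 1550024 (2015)
12. Tao, M, Yuan, X: Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization. Adv. Comput. Math. **44**, 773-813 (2018)
13. Lin, T, Ma, S, Zhang, S: On the global linear convergence of the ADMM with multiblock variables. SIAM J. Optim. **25**, 1478-1497 (2015)
14. Sun, H, Wang, J, Deng, T: On the global and linear convergence of direct extension of ADMM for 3-block separable convex minimization models. J. Inequal. Appl. **2016**, 227 (2016)
15. Mignot, F: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130-185 (1976)
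16. Aubin, JP, Ekeland, I: Estimates of the duality gap in nonconvex optimization. Math. Oper. Res. **1**, 225-245 (1976)
17. Drusvyatskiy, D, Ioffe, AD, Lewis, AS: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513-534 (2016)
18. Rockafellar, RT: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. **1**, 97-116 (1976)
19. Kontogiorgis, S, Meyer, RR: A variable-penalty alternating directions method for convex optimization. Math. Program. **83**, 29-53 (1998)
20. Giselsson, P, Boyd, S: Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. IEEE Trans. Autom. Control **62**, 532-544 (2017)
21. Zinkevich, M: Online convex programming and generalized infinitesimal gradient ascent. In: Proc. ICML (2003)
22. Jiang, R, Jin, Q, Mokhtari, A: Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence. In: Proc. COLT (2023)
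23. Gao, W, Chu, YC, Ye, Y, Udell, M: Gradient methods with online scaling. In: Proc. COLT (2025)
24. Online penalty parameter adaptation for ADMM: from convex theory to nonconvex AI workloads. arXiv:2612.08436 (2026)
25. Ioannou, PA, Sun, J: Robust Adaptive Control. Prentice Hall, Upper Saddle River (1996)
26. Alberti, G, Ambrosio, L: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230**, 259-316 (1999)
27. Debreu, G: Definite and semidefinite quadratic forms. Econometrica **20**, 295-300 (1952)
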